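\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,natbib,framed}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\bm{1}}
\newcommand{\ClN}{\mathcal{N}}
\newcommand{\ClL}{\mathcal{L}}
\newcommand{\ClO}{\mathcal{O}}
\newcommand{\ClF}{\mathcal{F}}
\newcommand{\UE}[1]{#1^{\mathrm{UE}}}
\newcommand{\CD}[1]{#1^{\mathrm{C}}}
\newcommand{\SO}[1]{#1^{\mathrm{SO}}}
\newcommand{\ZD}{Z^{\mathrm{D}}}

\title{Wave Replacement Approach to Dynamic System Optimal Assignment:\\
Exact Reduction to Static Assignment\\ in Many-to-One Kinematic Wave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

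\begin{document}
\maketitle

\begin{abstract}
This study reduces dynamic system optimal (DSO) assignment exactly to static assignment.
The setting is a many-to-one kinematic wave network of arbitrary topology, with concave time-invariant fundamental diagrams and no junction capacities.
We first prove a wave replacement principle.
Every traffic pattern can be replaced by one that has no queues or shocks, has no earlier departure curves and no later arrival curve, and consists of a one-parameter family of static system optima.
We then solve the DSO problem with route and departure time choice for homogeneous users.
Its value equals that of a convex program with no flow propagation constraints, and the optimal flows and first-best tolls follow from that program by explicit formulas.
For point queues, the program is the auxiliary linear program of the generalized queue replacement principle (GQRP), whose economic meaning under route choice had been left open.
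It follows that the GQRP holds if and only if the first-best welfare gain equals the capacity-weighted queueing delay.
In that case, charging users the value of skipping each queue gives a Pareto improvement and the system optimum, whereas charging the delay itself can fail to be optimal.
\end{abstract}

\noindent\textit{Keywords:} dynamic traffic assignment; dynamic system optimum; kinematic wave model; route and departure time choice; queue replacement principle

\section{Introduction}

The dynamic system optimal (DSO) assignment with route and departure time choice is the benchmark for rush-hour traffic policy.
It determines the first-best tolls and the largest gain that any policy can achieve over the dynamic user equilibrium (DUE).
It is usually regarded as a different kind of problem from static assignment, because the flows at different times are coupled by the traffic dynamics.

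Exact solutions have been obtained in three settings.
For one road obeying the kinematic wave model, see \citet{Newell1988}, \citet{BH2011} and \citet{BHu2019}.
For corridors and trees of point queues, see \citet{Fu2022} and \citet{Sakai2022}.
For networks with one origin--destination pair and constant link travel times, see \citet{FO2022}.
For networks of kinematic wave links, \citet{BH2013} proved that an optimum exists.
Computation has relied on discretizing space and time and relaxing the flow equations \citep{Zilia2000}, which may hold vehicles back artificially.
Such solutions can be realized with variable speed limits \citep{Como2016}, and holding can be avoided for triangular and trapezoidal fundamental diagrams \citep{SZ2014,Zheng2015}.
For a curved diagram, however, speed varies with flow and platoons spread, so a static flow cannot simply be repeated along its routes.

Our starting point is the generalized queue replacement principle (GQRP) of \citet{Sakai2025}.
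When it holds, the DUE costs of a many-to-one point queue network are the multipliers of an auxiliary linear program (LP).
This LP contains one static assignment for each destination arrival time and ignores how flow propagates.
Its authors identified it with the DSO problem under the assumption that the arrival time determines the passing time at every node (their Assumption~4.1).
That assumption fails once users who arrive together take routes of different lengths from a common node.
They left the economic meaning of the LP in this case as an open question.

This study shows that the LP always solves the DSO problem, for a reason that extends to all concave fundamental diagrams.
The key is to let the time index label a \emph{wave} instead of a group of users.
A kinematic wave crosses an uncongested link in a time equal to the static marginal cost of that link.
In a static system optimum, all used routes from a node have the same marginal cost.
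Hence a wave that splits at a junction reaches the destination at a single instant, although the vehicles do not.
We obtain three results.
\begin{enumerate}
\item \emph{Wave replacement principle} (Theorem~\ref{thm:WRP}).
Any traffic pattern, with any queues, spillback or holding, can be replaced by a family of static system optima placed on such waves.
The new pattern has no queues or shocks. Its cumulative departure curves are no earlier, and its cumulative arrival curve is no later.
The statement does not involve preferences.
\item \emph{Exact static reduction} (Theorems~\ref{thm:DSO} and~\ref{thm:toll}).
For homogeneous users, the DSO problem has the same value as a convex program that generalizes the auxiliary LP.
The optimal flows and tolls are explicit in its solution.
\item \emph{Economic characterization of the GQRP} (Theorem~\ref{thm:GQRP}).
In point queue networks, the capacity-weighted equilibrium delay bounds the first-best gain from above, with equality exactly under the GQRP.
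The Pareto improvement of \citet{Sakai2025} holds without their Assumption~4.1, but with a different toll.
\end{enumerate}
We do not compute the untolled equilibrium when the GQRP fails.

Several ingredients come from earlier work.
Cuts over time are due to \citet{FF1958}, and the bound that we use on each link is the moving-observer bound of \citet{Daganzo2005}.
For constant travel times, \citet{HT2000} used chains of tight sets, and \citet{FS2007} showed that a single commodity needs no intermediate storage.
We also use lattice comparison \citep{Topkis1978} and the conjugation of potentials familiar from multi-marginal optimal transport \citep{Carlier2003}.
The closest results are the shock-free optimum on one road of \citet{BH2011} and the algorithm of \citet{FO2022}.
Our value formula for one origin and point queues can be read off from that algorithm, and our tolls have the same potential-difference form as theirs.
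What is new is the description of optimal traffic by static optima when route choice, many origins and flow-dependent speeds are all present, together with its consequences for the GQRP.

Section~\ref{sec:model} sets up the model.
Section~\ref{sec:approach} states the principle and the reduction.
Section~\ref{sec:discussion} derives policy and algorithmic consequences, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendix.

\section{Model}
\label{sec:model}

\subsection{Network and user}

The network is a finite directed graph with nodes $\ClN\cup\{d\}$ and links $\ClL$.
Parallel links and cycles are allowed, and we write $e=(i,j)$ for a link from $i$ to $j$.
Every node has a path to the destination $d$, and no link leaves $d$.
Node $i\in\ClN$ has demand $Q_i\ge0$, and $\ClO=\{i: Q_i>0\}\neq\emptyset$ is the set of origins.
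Junctions have no capacity of their own.
Position on each link is scaled to $\xi\in[0,1]$.

\begin{asm}
\label{asm:link}
Link $e$ has a continuous, concave, time-invariant fundamental diagram $f_e$ with $f_e(0)=0$, which attains its maximum $\mu_e>0$.
The free flow travel time $c_e=1/f_e'(0+)$ is positive.
\end{asm}

For $y\in[0,\mu_e]$, let $C_e(y)$ be the least density at which the flow is $y$.
Since the link has unit length, $C_e(y)$ is also the static total travel time, that is, flow times travel time.
It is continuous, convex and increasing, with $C_e(0)=0$ and $C_e(y)\ge c_ey$.
Define
\begin{equation}
M_e(\Delta)=\max_{0\le y\le\mu_e}\{\Delta y-C_e(y)\},\qquad \Delta\in\R .
\label{eq:M}
\end{equation}
This function is convex, nondecreasing and Lipschitz, and it vanishes for $\Delta\le c_e$.
Point queues and triangular diagrams have $C_e(y)=c_ey$ and $M_e(\Delta)=\mu_e(\Delta-c_e)^+$.

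A user who departs at time $\theta$ and arrives at time $t$ incurs the cost $t-\theta+s(t)$, where $s$ is the schedule delay cost.
We write $\psi(t)=t+s(t)$ and denote derivatives by a dot.

\begin{asm}
\label{asm:user}
The function $s:\R\to\R$ is locally Lipschitz, $\dot s>-1$ almost everywhere (a.e.), and $s(t)\to\infty$ as $|t|\to\infty$.
\end{asm}

Thus $\psi$ is strictly increasing. Convexity of $s$ is not needed.

\subsection{Dynamic system optimum}

Let $N_e(\xi,\theta)$ be the number of vehicles that have passed position $\xi$ of link $e$ by time $\theta$.
Let $D_i(\theta)$ be the cumulative departures from node $i$.
The cumulative arrivals and the number of vehicles waiting at node $i$ are
\[
X(\theta)=\sum_{e\text{ into }d}N_e(1,\theta),\qquad
b_i(\theta)=D_i(\theta)+\sum_{e\text{ into }i}N_e(1,\theta)-\sum_{e\text{ out of }i}N_e(0,\theta).
\]

\begin{dfn}
\label{dfn:pattern}
A \emph{traffic pattern} consists of Lipschitz functions $N_e$ and nondecreasing right-continuous functions $D_i$ that satisfy three conditions.
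\begin{itemize}
\item[(i)] \emph{Link condition.} The flow $g_e=\partial_\theta N_e$ and the density $k_e=-\partial_\xi N_e$ satisfy $0\le g_e\le\mu_e$ and $k_e\ge C_e(g_e)$ a.e.
\item[(ii)] \emph{Node condition.} $b_i\ge0$ for all $i\in\ClN$.
\item[(iii)] \emph{Demand condition.} For some $T>0$, all $N_e$ and $D_i$ vanish for $\theta\le-T$. For $\theta\ge T$, each $N_e$ is constant, $D_i=Q_i$ and $b_i=0$.
\end{itemize}
The pattern is \emph{queue-free} if $b_i\equiv0$ at every node and $k_e=C_e(g_e)$ a.e.\ on every link.
\end{dfn}

This class is deliberately wide.
It contains kinematic wave solutions with spillback under any junction rule, patterns with speed limits or holding, and point queues (counted in $b_i$ at the tail of the link).
In a queue-free pattern, nobody waits or is held, and every link stays on the uncongested branch of its diagram.
The DSO problem is
\[
\texttt{[DSO]}\qquad
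\SO{Z}=\inf_{\text{traffic patterns}}Z,\qquad
Z=\int\psi(t)\dd X(t)-\sum_{i\in\ClO}\int\theta\dd D_i(\theta).
\]

For a vector $\bm\tau$ that assigns a time to each node, put $W(\bm\tau)=\sum_{e=(i,j)}M_e(\tau_j-\tau_i)$.
This function is unchanged when a constant is added to all coordinates.
As a sum of convex functions of differences, it is submodular:
$W(\bm\tau\vee\bm\tau')+W(\bm\tau\wedge\bm\tau')\le W(\bm\tau)+W(\bm\tau')$,
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

\begin{lem}
\label{lem:cut}
In every traffic pattern, for $0\le\xi\le\xi+h\le1$ and all $\theta$, $\Delta$ and $\bm\tau$,
\begin{gather}
N_e(\xi+h,\theta+h\Delta)-N_e(\xi,\theta)\le hM_e(\Delta),
\label{eq:observer}\\
X(\tau_d)-\sum_{i\in\ClO}D_i(\tau_i)
=\sum_{e=(i,j)}\bigl[N_e(1,\tau_j)-N_e(0,\tau_i)\bigr]-\sum_{i\in\ClN}b_i(\tau_i)\le W(\bm\tau).
\label{eq:cut}
\end{gather}
\end{lem}
\begin{proof}
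The derivative of $N_e$ in the direction $(1,\Delta)$ is $\Delta g_e-k_e\le\Delta g_e-C_e(g_e)\le M_e(\Delta)$ a.e.
Integration gives \eqref{eq:observer} for a.e.\ $\theta$, and continuity gives it for all $\theta$.
The identity in \eqref{eq:cut} is the sum of the definitions of $X$ and $b_i$.
The inequality follows from \eqref{eq:observer} and $b_i\ge0$.
\end{proof}

\section{Wave Replacement Approach}
\label{sec:approach}

\subsection{Overview of the approach}

The approach has two steps.
The \emph{cost determination step} solves static assignments and selects node potentials that vary monotonically with the data.
The \emph{flow determination step} reads these potentials as the passing times of waves and places one static flow on each wave.
Monotonicity prevents the waves from crossing.
We then show that such patterns can replace all others, and we identify the optimal one.

\subsection{Cost determination step}

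Let $\bm A$ be the node-link incidence matrix without the row of $d$, so that $(\bm A\bm y)_i$ is the net outflow from $i$.
The set of static flows is
\[
\ClF=\{(\bm q,\bm y):\ \bm A\bm y=\bm q\ge\bm0,\ \ q_i=0\ (i\notin\ClO),\ \ \bm0\le\bm y\le\bm\mu\}.
\]
If a trip from origin $i$ is worth $\lambda_i$, the static system optimal assignment is
\[
\texttt{[STATIC]}\qquad
\Phi(\bm\lambda)=\max_{(\bm q,\bm y)\in\ClF}\Bigl\{\sum_{i\in\ClO}\lambda_iq_i-\sum_eC_e(y_e)\Bigr\}.
\]
The function $\Phi$ is convex and Lipschitz, and its subgradients at $\bm\lambda$ are exactly the maximizing vectors $(q_i)_{i\in\ClO}$.
If $\bm\lambda\le\bm0$, then $\Phi(\bm\lambda)=0$ and the only maximizer is zero.

\begin{lem}
\label{lem:static}
\begin{itemize}
\item[(i)] $\Phi(\bm\lambda)=\min\{W(-\bm\pi):\ \pi_d=0,\ \pi_i\ge\lambda_i\ (i\in\ClO)\}$.
There is a least nonnegative minimizer $\bm P(\bm\lambda)$, and $\bm P(\bm\lambda)=\bm0$ for $\bm\lambda\le\bm0$.
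\item[(ii)] Let $(\bm q,\bm y)$ solve \texttt{[STATIC]} and let $\bm\pi=\bm P(\bm\lambda)$.
Then $y_e$ attains the maximum in $M_e(\pi_i-\pi_j)$ for each $e=(i,j)$, and $\pi_i=\lambda_i$ whenever $q_i>0$.
\item[(iii)] If $h\ge0$ and $\bm\lambda'\le\bm\lambda+h\one$, then $\bm P(\bm\lambda')\le\bm P(\bm\lambda)+h\one$. In particular, $\bm P$ is monotone and Lipschitz.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

We now take one static assignment for each $t\in\R$ and couple them only through the demands:
\begin{align*}
\texttt{[COST]}\qquad
\CD{Z}=\min\ &\int\Bigl[s(t)\sum_iq_i(t)+\sum_eC_e(y_e(t))\Bigr]\dd t\\
\text{s.t.}\ &(\bm q(t),\bm y(t))\in\ClF\ \text{ for a.e.\ }t,\qquad\int\bm q(t)\dd t=\bm Q .
\end{align*}
For point queues, this is the problem \texttt{[COST-LP-P]} of \citet{Sakai2025} with an unrestricted time window.
On one road, it is the planning problem of the flow congestion model of \citet{Henderson1974} and \citet{Chu1995}, in which congestion does not propagate.
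Its dual objective is
\[
\ZD(\bm\rho)=\sum_{i\in\ClO}Q_i\rho_i-\int\Phi\bigl(\bm\rho-s(t)\one\bigr)\dd t .
\]
Call a solution of \texttt{[COST]} \emph{balanced} if $\int q_i(t)\dot s(t)\dd t=0$ for every $i$.

\begin{lem}
\label{lem:dual}
The function $\ZD$ has a maximizer $\CD{\bm\rho}$, and $\ZD(\CD{\bm\rho})=\CD{Z}$.
The problem \texttt{[COST]} has a solution, and every solution solves \texttt{[STATIC]} at $\bm\lambda=\CD{\bm\rho}-s(t)\one$ for a.e.\ $t$.
For every solution there is a balanced solution with the same total flow $\sum_iq_i(t)$ a.e.
\end{lem}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{Flow determination step}

\subsubsection{Wave patterns}

\begin{dfn}
\label{dfn:wave}
A \emph{wave family} is a measurable map $z\mapsto(\bm\tau(z),\bm q(z),\bm y(z))$ on $\R$ such that:
\begin{itemize}
\item[(W1)] each $\tau_v$ is nondecreasing, locally Lipschitz and onto $\R$;
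\item[(W2)] for a.e.\ $z$, $(\bm q(z),\bm y(z))\in\ClF$, and $y_e(z)$ attains the maximum in $M_e(\tau_j(z)-\tau_i(z))$ for each $e=(i,j)$;
\item[(W3)] $\bm y(z)=\bm0$ for large $|z|$, and $\int q_i\dot\tau_i\dd z=Q_i$ for each $i$.
\end{itemize}
\end{dfn}

Condition (W2) is the optimality condition of static system optimal assignment with demand $\bm q(z)$.
On link $e=(i,j)$, \emph{wave $z$} is the straight segment
$\theta=\Theta_e(\xi,z)\equiv(1-\xi)\tau_i(z)+\xi\tau_j(z)$.
We place the flow $y_e(z)$ on it by setting
\begin{equation}
N_e\bigl(\xi,\Theta_e(\xi,z)\bigr)=\int_{-\infty}^zy_e(\zeta)\,\partial_\zeta\Theta_e(\xi,\zeta)\dd\zeta,
\qquad
D_i(\tau_i(z))=\int_{-\infty}^zq_i\dot\tau_i\dd\zeta .
\label{eq:wave}
\end{equation}
We call the result a \emph{wave pattern}.

\begin{pro}
\label{pro:wave}
Under Assumption~\ref{asm:link}, a wave pattern has the following properties.
\begin{itemize}
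\item[(i)] It is a queue-free traffic pattern, and \eqref{eq:cut} is an equality at $\bm\tau(z)$ for every $z$.
\item[(ii)] On each link it is the kinematic wave (Lax--Hopf) solution generated by its own inflow:
$N_e(\xi,\theta)=\min_{\theta'}\{N_e(0,\theta')+\xi M_e((\theta-\theta')/\xi)\}$ for $\xi>0$.
\item[(iii)] It is \emph{shock-free}, meaning that no entropy is produced inside any link:
$\partial_\theta|k_e-C_e(a)|+\partial_\xi|g_e-a|=0$ in distributions for all $a\in[0,\mu_e]$.
\end{itemize}
\end{pro}
\begin{proof}
See Appendix~\ref{app:wave}.
\end{proof}

Property (iii) permits contact discontinuities on linear pieces of a diagram.
Since all links are uncongested and every junction passes its whole inflow at once, a wave pattern is realized by choosing departure rates and turning ratios alone.

\subsubsection{Wave replacement principle and exact solution}

The next two theorems are the main results.

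\begin{thm}[Wave replacement principle]
\label{thm:WRP}
Suppose that Assumption~\ref{asm:link} holds.
For every traffic pattern with departure curves $D_i$ and arrival curve $X$, there is a wave pattern with the same demands whose curves satisfy
\[
\tilde D_i(\theta)\le D_i(\theta)\quad(i\in\ClO),\qquad\tilde X(\theta)\ge X(\theta)\qquad\text{for all }\theta .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:WRP}.
\end{proof}

The $n$-th departure from each origin is thus no earlier, and the $n$-th arrival is no later.
The comparison concerns cumulative curves, since individual users may change their order of arrival.
Wave patterns therefore suffice for every objective that favors later departure curves and an earlier arrival curve, convex or not.
This remains true under release times at the origins and deadlines on cumulative arrivals.
For the cost $Z$, the optimal wave family can be written down.

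\begin{thm}[Exact static reduction]
\label{thm:DSO}
Suppose that Assumptions~\ref{asm:link} and~\ref{asm:user} hold. Then
\[
\SO{Z}=\CD{Z}=\max_{\bm\rho}\ZD(\bm\rho).
\]
Moreover, let $(\CD{\bm q},\CD{\bm y})$ be a balanced solution of \texttt{[COST]}, and put
\[
\CD{\bm\pi}(t)=\bm P\bigl(\CD{\bm\rho}-s(t)\one\bigr),\qquad\bm\tau(t)=t\one-\CD{\bm\pi}(t).
\]
\begin{itemize}
\item[(i)] Each $\tau_v$ is strictly increasing, and $(\bm\tau,\CD{\bm q},\CD{\bm y})$ is a wave family.
Its wave pattern solves \texttt{[DSO]} and has the arrival rate $\sum_i\CD{q}_i(t)$.
\item[(ii)] Every solution of \texttt{[DSO]} is queue-free.
At a.e.\ point of link $e=(i,j)$, its flow attains the maximum in $M_e(\tau_j(t)-\tau_i(t))$, where $t$ labels the wave through that point.
If every $C_e$ is strictly convex, the solution is unique.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:DSO}.
\end{proof}

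This explains why no assumption on passing times is needed.
The variable $\CD{y}_e(t)$ is the flow on the wave that reaches $d$ at time $t$.
It need not be the flow of the users who reach $d$ at that time.

\subsection{Summary of the procedure}

\begin{framed}
\noindent\textbf{Wave Replacement Approach}
\begin{description}
\item[Step 1 (Cost determination).] Maximize $\ZD$ to obtain $\CD{\bm\rho}$.
From \texttt{[STATIC]} at $\CD{\bm\rho}-s(t)\one$, obtain $\CD{\bm\pi}(t)$ and a balanced solution of \texttt{[COST]}.
\item[Step 2 (Flow determination).] On each link $e=(i,j)$, join the entry time $t-\CD{\pi}_i(t)$ to the exit time $t-\CD{\pi}_j(t)$ by a straight segment.
Assign the flow $\CD{y}_e(t)$ to that segment.
\end{description}
\end{framed}

\section{Discussion}
\label{sec:discussion}

Assumptions~\ref{asm:link} and~\ref{asm:user} are in force throughout this section.

\subsection{Policy implications}

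\subsubsection{First-best tolls}

In a queue-free pattern, vehicles keep their order on each link and split at nodes in proportion to the outflows.
A vehicle that enters $e$ at time $\theta$ exits at
\[
T_e(\theta)=\min\{\theta'\ge\theta+c_e:\ N_e(1,\theta')\ge N_e(0,\theta)\}.
\]
For the optimum of Theorem~\ref{thm:DSO}(i), define $u_v=\psi\circ\tau_v^{-1}$.
These functions are increasing, and $u_d=\psi$.
If $i\in\ClO$ and $\theta=\tau_i(t)$, then
\begin{equation}
u_i(\theta)-\theta=\CD{\pi}_i(t)+s(t)\ge\CD{\rho}_i,
\quad\text{with equality for a.e.\ $t$ such that }\CD{q}_i(t)>0 .
\label{eq:u}
\end{equation}

\begin{thm}
\label{thm:toll}
Charge $p_e(\theta)=[u_i(\theta)-u_j(T_e(\theta))]^+$ for entering $e=(i,j)$ at time $\theta$.
Then the optimal wave pattern is a user equilibrium.
Every route and departure time from origin $i$ costs at least $\CD{\rho}_i$ including tolls, and almost every user from $i$ pays exactly $\CD{\rho}_i$.
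\end{thm}
\begin{proof}
Consider a trip that leaves $i$ at $\theta$ and arrives at $t$.
Its tolls sum to at least $u_i(\theta)-\psi(t)$ by telescoping.
By \eqref{eq:u}, its cost is at least $u_i(\theta)-\theta\ge\CD{\rho}_i$.

Almost every vehicle on $e=(i,j)$ enters at a time $\theta=\tau_i(t)$ with $\CD{y}_e(t)>0$.
Then $\tau_j(t)\ge\theta+c_e$ by (W2), and $N_e(1,\tau_j(t))\ge N_e(0,\theta)$ by \eqref{eq:along} in the appendix.
Hence $T_e(\theta)\le\tau_j(t)$ and $u_j(T_e(\theta))\le u_i(\theta)$.
The tolls of actual users therefore telescope exactly, and the equality case of \eqref{eq:u} applies at their departure.
\end{proof}

\subsubsection{First-best policies and the GQRP}

Now let every link be a point queue.
Following \citet{Sakai2025}, a DUE is a tuple $(\bm q,\bm y,\bm w,\bm\pi,\UE{\bm\rho})$ indexed by the arrival time $t$.
Here $w_e$ is the queueing delay and $\pi_i$ is the least travel time to $d$, with $\pi_d=0$.
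The tuple satisfies flow and demand conservation, $\dot\pi_i\le1$, and
\begin{align}
&0\le w_e+c_e-\pi_i+\pi_j\ \perp\ y_e\ge0&&\forall e=(i,j),\label{eq:route}\\
&0\le\pi_i+s-\UE{\rho}_i\ \perp\ q_i\ge0&&\forall i\in\ClO,\label{eq:dep}\\
&0\le\mu_e(1-\dot\pi_i+\dot w_e)-y_e\ \perp\ w_e\ge0&&\forall e=(i,j).\label{eq:queue}
\end{align}
We take $\bm w$ and $\bm\pi$ to be bounded and locally Lipschitz, with $\bm w=\bm0$ for large $|t|$.
The total cost is $\UE{Z}=\sum_iQ_i\UE{\rho}_i$.
The GQRP holds for this DUE if $(\bm w,\bm\pi,\UE{\bm\rho})$ solves the dual LP of \texttt{[COST]}.
That LP maximizes $\sum_iQ_i\rho_i-\int\sum_e\mu_ew_e\dd t$ subject to $\bm w\ge\bm0$ and the left inequalities in \eqref{eq:route} and \eqref{eq:dep}.

A user at node $v$ at time $\theta$ can reach $d$ at time $t_v(\theta)=\min\{t: t-\pi_v(t)\ge\theta\}$.
The remaining cost is $V_v(\theta)=\psi(t_v(\theta))-\theta$.
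Define the \emph{queue-skipping toll} on $e=(i,j)$ by
\begin{equation}
\UE{p}_e(\theta)=\bigl[V_i(\theta)-c_e-V_j(\theta+c_e)\bigr]^+ .
\label{eq:skip}
\end{equation}
It is the most that a user at $i$ would pay, in the untolled equilibrium, for the right to cross $e$ without queueing.

\begin{thm}
\label{thm:GQRP}
Every DUE of a many-to-one point queue network satisfies
\begin{equation}
\UE{Z}-\SO{Z}\le\int\sum_e\mu_ew_e(t)\dd t .
\label{eq:gain}
\end{equation}
Moreover, the following statements are equivalent.
\begin{itemize}
\item[(a)] The GQRP holds.
\item[(b)] Inequality \eqref{eq:gain} is an equality.
\item[(c)] Under the toll \eqref{eq:skip}, some queue-free pattern is an equilibrium in which users from each origin $i$ pay $\UE{\rho}_i$ and each link is entered at capacity at a.e.\ time when it is tolled.
\end{itemize}
In that case, every solution of \texttt{[DSO]} has the property in (c), and the toll revenue is $\UE{Z}-\SO{Z}$.
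\end{thm}
\begin{proof}
See Appendix~\ref{app:GQRP}.
\end{proof}

Under the GQRP, the whole first-best gain can thus be collected as revenue while no user loses.
At a single bottleneck, \eqref{eq:skip} reduces to the rule of \citet{Vickrey1969} that the toll should equal the delay.
Section~\ref{sec:example} shows that the two rules differ under route choice.

\subsubsection{Heterogeneous schedule preferences}

Let the users form finitely many classes $m$ with masses $R_m>0$, where $\sum_mR_m=\sum_iQ_i$.
The classes share one value of time, and each has its own function $s_m$ satisfying Assumption~\ref{asm:user}.
Suppose that classes are not tied to origins, so that the arrivals may be divided among the classes in any way consistent with their masses.
This covers networks with one origin.
It also covers free residential location with land supplies $Q_i$, which \citet{Sakai2026} study on a corridor.

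\begin{cor}
\label{cor:classes}
In this setting, the least total cost is attained by a wave pattern.
It equals the value of \texttt{[COST]} with $s\sum_iq_i$ replaced by $\sum_ms_ma_m$, where the additional variables satisfy $a_m(t)\ge0$, $\sum_ma_m(t)=\sum_iq_i(t)$ and $\int a_m\dd t=R_m$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

\subsection{Algorithmic implications}

Theorem~\ref{thm:DSO} turns the optimal control of a network of conservation laws into a concave maximization with one variable per origin.
The objective is a one-dimensional integral of independent static assignments.
No cells, time-expanded network or dynamic network loading are involved.
In the classical case, the optimal trip price has a closed form.

\begin{cor}
\label{cor:price}
Suppose that there is one origin, with demand $Q$, and that $s(t)=\max\{-\beta t,\gamma t\}$ with $0<\beta<1$ and $\gamma>0$.
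Put $\delta=\beta\gamma/(\beta+\gamma)$. Then
\[
\CD{\rho}=\min_{(q,\bm y)\in\ClF,\ q>0}\ \frac{\delta Q+\sum_eC_e(y_e)}{q}.
\]
\end{cor}
\begin{proof}
Here $\ZD(\rho)=Q\rho-\delta^{-1}\int_0^\rho\Phi(\lambda)\dd\lambda$, so $\Phi(\CD{\rho})=\delta Q>0$.
Thus $\CD{\rho}q-\sum_eC_e(y_e)\le\delta Q$ on $\ClF$, with equality at a point where $q>0$.
\end{proof}

For one bottleneck, this is Vickrey's price $c+\delta Q/\mu$.

\section{Numerical Example}
\label{sec:example}

Consider three point queue links.
Link~1 runs from the origin $o$ to a node $v$, and links~2 and~3 run from $v$ to $d$.
Let
\[
\bm\mu=(2,1,2),\qquad\bm c=(1,1,2),\qquad Q=18,\qquad s(t)=\max\{-t/4,\ t/2\}.
\]
Then $\Phi(\lambda)=(\lambda-2)^++(\lambda-3)^+$ and $\delta=1/6$.
Corollary~\ref{cor:price} gives $\CD{\rho}=4$, and Theorem~\ref{thm:DSO} gives $\SO{Z}=72-15=57$.
In the optimal wave pattern, link~2 is entered at rate~1 during $(-9,3)$, and link~3 is entered at rate~1 during $(-6,0)$.
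Users who arrive together pass $v$ at different times, so Assumption~4.1 of \citet{Sakai2025} fails.

Write $\lambda=4-s(t)$. A DUE with $\UE{\rho}=4$ is given by
\[
w_1=(\lambda-3)^+,\quad w_2=\min\{(\lambda-2)^+,1\},\quad w_3=0,\quad\pi_v=1+w_2,\quad\pi_o=2+w_1+w_2 .
\]
Its flow $\bm y$ is $\bm0$ for $\lambda<2$, $(1,1,0)$ for $2<\lambda<3$, and $(2,1,1)$ for $\lambda>3$.
Substitution verifies \eqref{eq:route}--\eqref{eq:queue}.
Both sides of \eqref{eq:gain} equal $15$, so the GQRP holds.

Nevertheless, the delays are not optimal tolls, however they are timed.
By Theorem~\ref{thm:DSO}(ii), every optimum saturates links~1 and~2 at node $v$ during $(-6,0)$, and therefore uses link~3 then.
For $\theta\in(-1,0)$, a user of link~3 would save $\psi(\theta+2)-\psi(\theta+1)=3/2$ by switching to link~2.
Any first-best link tolls must thus satisfy $p_2(\theta)-p_3(\theta)\ge3/2$ for a.e.\ such $\theta$, whereas $w_2\le1$ and $w_3=0$ at all times.
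The queue-skipping toll gives $\UE{p}_2(\theta)=3/2$ and $\UE{p}_3(\theta)=0$ on this interval.

\section{Conclusion}
\label{sec:conclusion}

In many-to-one networks with concave time-invariant fundamental diagrams, every traffic pattern can be replaced by static system optima arranged along kinematic waves.
For homogeneous users, this reduces the DSO problem with route and departure time choice exactly to static assignment and gives explicit first-best tolls.
It also identifies the auxiliary LP of the GQRP with the DSO problem, and it characterizes the GQRP by a welfare identity and by a tolling rule.

The proofs use the fact that vehicles are interchangeable once they are on the network.
They do not cover general origin--destination matrices, heterogeneous values of time, time-varying capacities or capacitated junctions.
Finding which of these extensions admit a static description is left for future work.

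\appendix
\section{Proofs of Lemmas and Theorems}

We use the following standard facts.
Two locally Lipschitz functions on $\R$ have equal derivatives a.e.\ on the set where they agree.
Such a function has zero derivative a.e.\ on the preimage of a null set.
It maps null sets, and the set where its derivative is zero, to null sets.
A correspondence between Euclidean spaces with nonempty values and a Borel graph has a Lebesgue measurable selection.

Finally, let $h$ be a locally bounded Borel function that vanishes for large arguments. Then
\begin{equation}
\int h(s(t))\,\dot s(t)\dd t=0,
\label{eq:loop}
\end{equation}
because the integrand is a.e.\ the derivative of the compactly supported Lipschitz function $t\mapsto-\int_{s(t)}^\infty h$.

\subsection{Proof of Lemma~\ref{lem:static}}
\label{app:static}

(i) Consider $L(\bm y,\bm\pi)=\sum_{e=(i,j)}[(\pi_i-\pi_j)y_e-C_e(y_e)]$ for $\bm0\le\bm y\le\bm\mu$ and feasible $\bm\pi$.
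Its maximum over $\bm y$ is $W(-\bm\pi)$.
Its infimum over $\bm\pi$ is the objective of \texttt{[STATIC]} if $(\bm A\bm y,\bm y)\in\ClF$, and $-\infty$ otherwise.
The box is compact, so the minimax theorem gives $\Phi(\bm\lambda)=\inf W(-\bm\pi)$.

Truncating all coordinates of $\bm\pi$ to $[0,\max_i\lambda_i^+]$ preserves feasibility.
It does not increase $W(-\bm\pi)$, because each $M_e$ is nondecreasing and vanishes on $(-\infty,0]$.
Hence a nonnegative minimizer exists.
By submodularity, the closed set of such minimizers is closed under $\wedge$.
The one with the smallest coordinate sum is therefore the least.
For $\bm\lambda\le\bm0$, it is $\bm0$.

(ii) We have
\[
\Phi(\bm\lambda)=\sum_{i\in\ClO}\lambda_iq_i-\sum_eC_e(y_e)\le\sum_{i\in\ClO}\pi_iq_i-\sum_eC_e(y_e)=L(\bm y,\bm\pi)\le W(-\bm\pi)=\Phi(\bm\lambda).
\]
Both inequalities hold term by term, so each term is an equality.

(iii) Put $\bm\pi=\bm P(\bm\lambda)$ and $\bm\pi'=\bm P(\bm\lambda')$.
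The vector $\bm\pi^-=\bm\pi'\wedge(\bm\pi+h\one)$ is nonnegative and feasible for $\bm\lambda'$.
The vector $\bm\pi^+=(\bm\pi'-h\one)\vee\bm\pi$ is feasible for $\bm\lambda$.
Submodularity and translation invariance give $W(-\bm\pi^-)+W(-\bm\pi^+)\le\Phi(\bm\lambda')+\Phi(\bm\lambda)$.
Thus $\bm\pi^-$ is a minimizer for $\bm\lambda'$, and $\bm\pi'\le\bm\pi^-\le\bm\pi+h\one$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{app:dual}

Sending a small flow along one path shows that $\Phi(\bm\lambda)\ge\varepsilon(\max_i\lambda_i-K)^+$ for some $\varepsilon,K>0$.
The integral $\int(r-s(t))^+\dd t$ grows faster than linearly in $r$, and $Q_i>0$ on $\ClO$.
Hence the finite concave function $\ZD$ has bounded superlevel sets and a maximizer $\CD{\bm\rho}$.

The objective of any feasible point of \texttt{[COST]} equals
\[
\sum_iQ_i\CD{\rho}_i-\int\Bigl[\sum_i(\CD{\rho}_i-s)q_i-\sum_eC_e(y_e)\Bigr]\dd t\ \ge\ \ZD(\CD{\bm\rho}).
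\]
Equality holds exactly when the point solves \texttt{[STATIC]} for a.e.\ $t$.
Near $\CD{\bm\rho}$, the integral in $\ZD$ is over a bounded set and has a finite, Lipschitz, convex integrand.
The subgradients of such an integral are the integrals of measurable selections of subgradients of the integrand \citep{IL1972}.
Optimality of $\CD{\bm\rho}$ therefore yields measurable solutions of \texttt{[STATIC]} with $\int\bm q\dd t=\bm Q$.
This proves all claims except the last.

Take any solution. It vanishes a.e.\ where $s\ge\max_i\CD{\rho}_i$.
Let $E$ be the bounded set where $s<\max_i\CD{\rho}_i$ and $\dot s$ exists and is nonzero.
On $E$, replace $(\bm q,\bm y)$ by its conditional expectation given $s(t)$ under Lebesgue measure.
The result is feasible because $\ClF$ is convex, and optimal by Jensen's inequality.
Now $q_i\dot s=h_i(s)\dot s$ a.e.\ for a bounded Borel function $h_i$ that vanishes for large arguments.
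By \eqref{eq:loop}, the new solution is balanced.

For any solution and a.e.\ $t$, the number $-\sum_iq_i(t)$ is a subgradient of the convex function $r\mapsto\Phi(\CD{\bm\rho}-r\one)$ at $r=s(t)$.
This function is differentiable outside a countable set, whose preimage under $s$ meets $E$ in a null set.
So the total flow is unchanged a.e.\ on $E$, and nothing was changed outside $E$. \qed

\subsection{Proof of Proposition~\ref{pro:wave}}
\label{app:wave}

Fix $e=(i,j)$, drop its index, and put $\Delta=\tau_j-\tau_i$.
The map $\Theta(\xi,\cdot)$ is nondecreasing and onto, and the integral in \eqref{eq:wave} is constant on any interval where this map is constant.
So $N$ is well defined, and it is nondecreasing and $\mu$-Lipschitz in $\theta$.
Likewise, $D_i$ is well defined, nondecreasing and Lipschitz.

By (W2), for a.e.\ $z$ the function $\zeta\mapsto M(\Delta(\zeta))-y(z)\Delta(\zeta)$ is minimized at $\zeta=z$.
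Hence $M\circ\Delta$ has derivative $y\dot\Delta$ a.e.
It vanishes for large $|z|$ by (W2) and (W3).
Since $\partial_z\Theta=\dot\tau_i+\xi\dot\Delta$, we obtain
\begin{equation}
N\bigl(\xi,\Theta(\xi,z)\bigr)=N(0,\tau_i(z))+\xi M(\Delta(z))\qquad\text{for all }\xi,z .
\label{eq:along}
\end{equation}
Together with the bound in $\theta$, this shows that $N$ is locally Lipschitz.
It is zero for very negative $\theta$ and constant for large $\theta$, hence Lipschitz.

(i) Fix $\xi$.
Almost every $\theta$ equals $\Theta(\xi,z)$ for a unique $z$ at which (W2) holds, $\partial_z\Theta>0$, and the first integral in \eqref{eq:wave} has its integrand as derivative.
There $g=y(z)$.
If $N$ is also differentiable at that point, differentiating \eqref{eq:along} in $\xi$ gives
$\Delta g-k=M(\Delta)=\Delta y-C(y)$.
Thus $k=C(g)$ a.e.

Every link that meets node $v$ uses the same time $\tau_v(z)$ there.
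Hence $\bm A\bm y=\bm q$ and \eqref{eq:wave} give $b_v\equiv0$.
The demands are met by (W3).
Equation \eqref{eq:along} at $\xi=1$ gives equality in \eqref{eq:cut}.

(ii) By \eqref{eq:observer}, $N(\xi,\theta)$ is at most each term of the minimum.
If $\theta=\Theta(\xi,z)$, then \eqref{eq:along} gives equality at $\theta'=\tau_i(z)$.

(iii) By concavity, $y(z)\wedge a$ maximizes $\Delta(z)y-C(y)$ over $y\in[0,a]$.
Repeat the link construction with capacity $a$ and flow $y\wedge a$.
It produces a Lipschitz function with partial derivatives $g\wedge a$ in $\theta$ and $-C(g\wedge a)$ in $\xi$.
Therefore $\partial_\theta C(g\wedge a)+\partial_\xi(g\wedge a)=0$.
The claim follows from $\partial_\theta k+\partial_\xi g=0$ and the identities
\[
|g-a|=g+a-2(g\wedge a),\qquad|k-C(a)|=k+C(a)-2C(g\wedge a).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:WRP}}
\label{app:WRP}

We tighten the terminal curves until each of their points lies on a tight cut.
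We then arrange tight cuts in a continuous increasing path and read off the static flows from first-order conditions.

\paragraph{Step 1: Terminal cuts.}
For $\bm\sigma\in\R^{\ClO\cup\{d\}}$, put $\lambda_i(\bm\sigma)=\sigma_d-\sigma_i$ and $H(\bm\sigma)=\Phi(\bm\lambda(\bm\sigma))$.
This function is convex and Lipschitz.
By Lemma~\ref{lem:static}(i),
\[
H(\bm\sigma)=\min\{W(\bm\tau):\ \tau_d=\sigma_d,\ \tau_i\le\sigma_i\ (i\in\ClO)\},
\]
and the minimum is attained at $\hat{\bm\tau}(\bm\sigma)=\sigma_d\one-\bm P(\bm\lambda(\bm\sigma))$.
The join and meet of minimizers for $\bm\sigma$ and $\bm\sigma'$ are feasible for $\bm\sigma\vee\bm\sigma'$ and $\bm\sigma\wedge\bm\sigma'$.
Hence $H$ is submodular.
The map $\hat{\bm\tau}$ is Lipschitz.
It is also nondecreasing: for $\bm\sigma\le\bm\sigma'$, apply Lemma~\ref{lem:static}(iii) with $h=\sigma_d'-\sigma_d$.

Let $T$ be as in Definition~\ref{dfn:pattern}. On the cube $[-T,T]^{\ClO\cup\{d\}}$, define
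\[
\Gamma(\bm\sigma)=H(\bm\sigma)+\sum_{i\in\ClO}D_i(\sigma_i)-X(\sigma_d).
\]
Inequality \eqref{eq:cut} at $\hat{\bm\tau}(\bm\sigma)$ and the monotonicity of $D_i$ give $\Gamma\ge0$.
The demand condition gives $\Gamma(\pm T\one)=0$.

\paragraph{Step 2: Tightening.}
Treat each $v\in\ClO\cup\{d\}$ once, in any order.
For $|\theta|\le T$, let $m_v(\theta)\ge0$ be the infimum of the current $\Gamma$ over the slice $\{\sigma_v=\theta\}$ of the cube.
Replace $D_v$ by $D_v-m_v$ if $v$ is an origin, and $X$ by $X+m_d$ if $v=d$.

Afterwards $\Gamma$ is still nonnegative, and its infimum over each of these slices is zero.
Later replacements only lower $\Gamma$ while keeping it nonnegative, so they preserve this property.
The old curve of $v$ cancels in the replacement.
The new curve is thus a supremum or infimum of uniformly Lipschitz functions of $\theta$, and it is Lipschitz.
Its values at $\pm T$ are unchanged, because $m_v(\pm T)=0$.

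Denote the final functions by $\tilde D_i\le D_i$, $\tilde X\ge X$ and $\tilde\Gamma$.
We leave the curves unchanged outside $[-T,T]$.
The function $\tilde\Gamma$ is continuous, nonnegative and submodular.
Its zero set $S$ is therefore compact and closed under $\vee$ and $\wedge$.
It contains $\pm T\one$ and meets every slice of the cube.

\paragraph{Step 3: A continuous chain of tight cuts.}
Take a maximal chain in $S$ for the coordinatewise order.
It contains $\pm T\one$, and it is compact because the closure of a chain is a chain.
The mean of the coordinates is strictly increasing along it.

Suppose that this mean omits a value in $[-T,T]$.
Then the chain has two distinct consecutive elements $\bm\sigma^-\le\bm\sigma^+$.
Choose $v$ and $\theta$ with $\sigma_v^-<\theta<\sigma_v^+$, and choose $\bm\sigma\in S$ with $\sigma_v=\theta$.
The point $(\bm\sigma\vee\bm\sigma^-)\wedge\bm\sigma^+$ belongs to $S$, lies between $\bm\sigma^-$ and $\bm\sigma^+$, and differs from both.
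This contradicts maximality.

We can thus write the chain as $\bm\sigma(z)$, where $z\in[-T,T]$ is the mean of the coordinates.
Each coordinate is nondecreasing in $z$, and hence Lipschitz with constant $|\ClO|+1$.
For $|z|>T$, put $\bm\sigma(z)=z\one$ and $(\bm q(z),\bm y(z))=\bm0$.
Define $\bm\tau(z)=\hat{\bm\tau}(\bm\sigma(z))$.
It is nondecreasing and Lipschitz, and it equals $z\one$ for $|z|\ge T$. So (W1) holds.

\paragraph{Step 4: Static flows.}
For a.e.\ $z\in(-T,T)$, the derivative $\dot{\bm\sigma}(z)$ exists and the set $I=\{v:\dot\sigma_v(z)>0\}$ has the following property.
For each $v\in I$, we have $|\sigma_v(z)|<T$, and the curve of $v$ is differentiable at $\sigma_v(z)$.

Fix such a $z$ and vary only the coordinates in $I$.
The point $\bm\sigma(z)$ is an interior minimizer of $\tilde\Gamma$, and $H$ is convex.
Hence the vector indexed by $I$ with entries $-\tilde D_i'(\sigma_i(z))$ for origins and $\tilde X'(\sigma_d(z))$ for $d$ is a subgradient of the restriction of $H$.
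Every subgradient of a finite convex function composed with an affine map comes from a subgradient of that function \citep[Theorem~23.9]{Rock1970}.
Applying this to $\Phi$ gives a solution $(\bm q(z),\bm y(z))$ of \texttt{[STATIC]} at $\bm\lambda(\bm\sigma(z))$ such that
\[
q_i(z)=\tilde D_i'(\sigma_i(z))\quad(i\in I\cap\ClO),\qquad
\sum_iq_i(z)=\tilde X'(\sigma_d(z))\quad\text{if }d\in I .
\]
Select these solutions measurably.
Condition (W2) follows from Lemma~\ref{lem:static}(ii).
Coordinates outside $I$ have zero derivative and the curves are Lipschitz.
Integration therefore gives, for all $z$,
\begin{equation}
\tilde D_i(\sigma_i(z))=\int_{-\infty}^zq_i\dot\sigma_i\dd\zeta,\qquad
\tilde X(\sigma_d(z))=\int_{-\infty}^z\Bigl(\sum_iq_i\Bigr)\dot\sigma_d\dd\zeta .
\label{eq:curves}
\end{equation}

By Lemma~\ref{lem:static}(ii), $\tau_i=\sigma_i$ a.e.\ on $\{q_i>0\}$, and so $\dot\tau_i=\dot\sigma_i$ a.e.\ on that set.
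The measures $q_i\dot\tau_i\dd z$ and $q_i\dot\sigma_i\dd z$ thus coincide, and so do their images under $\tau_i$ and $\sigma_i$.
By \eqref{eq:curves}, (W3) holds and the wave pattern \eqref{eq:wave} has the departure curves $\tilde D_i$.
Since $\tau_d=\sigma_d$ and the static inflow to $d$ is $\sum_iq_i$, its arrival curve is $\tilde X$. \qed

\subsection{Proof of Theorem~\ref{thm:DSO}}
\label{app:DSO}

\paragraph{The wave family.}
For $t<t'$, Lemma~\ref{lem:static}(iii) with $h=(s(t)-s(t'))^+$ gives
\[
\tau_v(t')-\tau_v(t)\ge\min\{t'-t,\ \psi(t')-\psi(t)\}>0 .
\]
Also, $\tau_v$ is locally Lipschitz and equals $t$ for large $|t|$. So (W1) holds.
Condition (W2) follows from Lemmas~\ref{lem:static}(ii) and~\ref{lem:dual}.
Almost everywhere on $\{\CD{q}_i>0\}$ we have $\tau_i=\psi-\CD{\rho}_i$.
Balance then gives $\int\CD{q}_i\dot\tau_i\dd t=\int\CD{q}_i(1+\dot s)\dd t=Q_i$.
The flows vanish for large $|t|$, so (W3) holds.
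Since $\tau_d(t)=t$, the arrival rate is $\sum_i\CD{q}_i(t)$.

\paragraph{Optimality.}
Take any traffic pattern, and let
\[
G(t)=W(\bm\tau(t))+\sum_{i\in\ClO}D_i(\tau_i(t))-X(t)\ge0
\]
be its slack in \eqref{eq:cut}. This function has bounded support.
Because $W(\bm\tau(t))=\Phi(\CD{\bm\rho}-s(t)\one)$, identity \eqref{eq:loop} gives
\[
\int W(\bm\tau)\dot\psi\dd t=\int W(\bm\tau)\dd t=\sum_iQ_i\CD{\rho}_i-\CD{Z}.
\]
Let $u_i=\psi\circ\tau_i^{-1}$. For large $R$, Fubini's theorem gives
\[
\int_{-R}^RD_i(\tau_i)\dot\psi\dd t=Q_i\psi(R)-\int u_i\dd D_i,\qquad
\int_{-R}^RX\dot\psi\dd t=\psi(R)\sum_iQ_i-\int\psi\dd X .
\]
Combining these identities yields
\begin{equation}
Z-\CD{Z}=\int G\dot\psi\dd t+\sum_{i\in\ClO}\int\bigl(u_i(\theta)-\theta-\CD{\rho}_i\bigr)\dd D_i(\theta).
\label{eq:gap}
\end{equation}
The first term is nonnegative.
So is the second, by \eqref{eq:u}, which uses only Lemmas~\ref{lem:static} and~\ref{lem:dual}.
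For the wave pattern, the first term vanishes by Proposition~\ref{pro:wave}(i), and the second vanishes by the equality case of \eqref{eq:u}.
This proves (i) and $\SO{Z}=\CD{Z}$.

\paragraph{All optima.}
For an optimal pattern, \eqref{eq:gap} and $\dot\psi>0$ a.e.\ force $G=0$ on a dense set.
By \eqref{eq:cut}, each $b_i$ vanishes on a dense set, and hence everywhere by right-continuity.
By continuity, \eqref{eq:observer} is an equality across every complete wave, and therefore on every part of it.
The waves cover each link.
At a.e.\ point we thus have, with $\Delta=\tau_j(t)-\tau_i(t)$,
\[
M_e(\Delta)=\Delta g_e-k_e\le\Delta g_e-C_e(g_e)\le M_e(\Delta).
\]
So $k_e=C_e(g_e)$, and $g_e$ attains the maximum.
If every $C_e$ is strictly convex, the maximizers are unique.
They determine each $N_e$, and $b_i\equiv0$ then determines each $D_i$. \qed

\subsection{Proof of Theorem~\ref{thm:GQRP}}
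\label{app:GQRP}

Here $\tau_v(t)=t-\pi_v(t)$ denotes the equilibrium passing time.
It is continuous, nondecreasing and onto.

\paragraph{The delays.}
Let $r_e=w_e+c_e+\tau_i-\tau_j\ge0$ be the slack in \eqref{eq:route}.
Where $w_e>0$ and $r_e>0$, we have $y_e=0$, so \eqref{eq:queue} gives $\dot w_e=-\dot\tau_i\le0$ and $\dot r_e=-\dot\tau_j\le0$ a.e.
Thus $\min\{w_e,r_e\}$ is nonincreasing wherever it is positive.
It starts at zero and so stays at zero, which means that $w_e=(\tau_j-\tau_i-c_e)^+$.

Put $\Omega(t)=\sum_e\mu_ew_e(t)$ and $\varphi(t)=\Phi(\UE{\bm\rho}-s(t)\one)$.
Lemma~\ref{lem:static}(i) gives $\Omega\ge\varphi$.
It also shows that the dual LP has the value $\max\ZD$, which is $\SO{Z}$ by Theorem~\ref{thm:DSO}.
Hence
\begin{equation}
\UE{Z}-\int\Omega\dd t\ \le\ \UE{Z}-\int\varphi\dd t=\ZD(\UE{\bm\rho})\ \le\ \SO{Z}.
\label{eq:chain}
\end{equation}
The left side is the dual objective of the DUE.
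This proves \eqref{eq:gain} and the equivalence of (a) and (b).

\paragraph{The toll.}
We have $\UE{p}_e(\theta)=[\psi(t_i(\theta))-\psi(t_j(\theta+c_e))]^+$.
The condition $t_j(\theta+c_e)\le t<t_i(\theta)$ is equivalent to $\tau_i(t)<\theta\le\tau_j(t)-c_e$.
Fubini's theorem therefore gives $\int\UE{p}_e\dd\theta=\int w_e\dot\psi\dd t$.

By telescoping, a trip without queues that leaves origin $i$ at $\theta$ costs at least $V_i(\theta)$ including tolls.
By \eqref{eq:dep}, $V_i(\theta)\ge\UE{\rho}_i$.
Summing over the users of any queue-free pattern gives
\begin{equation}
\UE{Z}\ \le\ Z+\sum_e\int\UE{p}_e(\theta)\dd N_e(0,\theta)\ \le\ Z+\int\Omega\dot\psi\dd t .
\label{eq:account}
\end{equation}
The first inequality is tight exactly when almost every user pays $\UE{\rho}_i$.
The second is tight exactly when tolled links are entered at capacity.
So the pattern has the property in (c) if and only if $Z=\UE{Z}-\int\Omega\dot\psi\dd t$.

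\paragraph{Equivalence with (c).}
By \eqref{eq:loop}, $\int\varphi\dot\psi\dd t=\int\varphi\dd t$.
If (b) holds, \eqref{eq:chain} gives $\Omega=\varphi$ a.e., so $\SO{Z}=\UE{Z}-\int\Omega\dot\psi\dd t$.
Solutions of \texttt{[DSO]} exist and are queue-free, so all of them have the property in (c).
Their revenue is $\UE{Z}-\SO{Z}$ by \eqref{eq:account}.

Conversely, a pattern as in (c) satisfies
\[
\SO{Z}\le Z=\UE{Z}-\int\Omega\dot\psi\dd t\le\UE{Z}-\int\varphi\dot\psi\dd t=\ZD(\UE{\bm\rho})\le\SO{Z}.
\]
Since $\dot\psi>0$ a.e., we get $\Omega=\varphi$ a.e.\ and $\ZD(\UE{\bm\rho})=\SO{Z}$.
So \eqref{eq:chain} is an equality throughout, which is (b). \qed

\subsection{Proof of Corollary~\ref{cor:classes}}
\label{app:classes}

For class multipliers $\bm\eta$, the function $s_{\bm\eta}=\min_m(s_m-\eta_m)$ satisfies Assumption~\ref{asm:user}.
The dual objective of the static problem with classes is
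\[
\sum_iQ_i\rho_i+\sum_mR_m\eta_m-\int\Phi\bigl(\bm\rho-s_{\bm\eta}(t)\one\bigr)\dd t .
\]
It is invariant under $(\bm\rho,\bm\eta)\mapsto(\bm\rho+h\one,\bm\eta-h\one)$, so we may impose $\max_m\eta_m=0$.
Then $s_{\bm\eta}\le\max_ms_m$, and the growth argument of Appendix~\ref{app:dual} gives a maximizer $(\bm\rho,\bm\eta)$.
The subgradient argument there gives a feasible $(\bm q,\bm y,\bm a)$ with two properties.
First, $(\bm q,\bm y)$ solves \texttt{[COST]} for $s_{\bm\eta}$.
Second, $a_m(t)>0$ only if $s_m(t)=s_{\bm\eta}(t)+\eta_m$.
Its static cost is thus $Z^*=\CD{Z}(s_{\bm\eta})+\sum_mR_m\eta_m$.

Since $s_m\ge s_{\bm\eta}+\eta_m$, no static solution costs less than $Z^*$.
By Theorem~\ref{thm:DSO} for $s_{\bm\eta}$, no traffic pattern does either.
Lemma~\ref{lem:dual} and Theorem~\ref{thm:DSO}(i) give a wave pattern that is optimal for $s_{\bm\eta}$ and has the arrival rate $\sum_ma_m(t)$.
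Dividing its arrivals according to $\bm a$ attains $Z^*$. \qed

\begin{thebibliography}{99}

\bibitem[Bressan and Han(2011)]{BH2011}
Bressan, A., Han, K., 2011. Optima and equilibria for a model of traffic flow. SIAM Journal on Mathematical Analysis 43, 2384--2417.

\bibitem[Bressan and Han(2013)]{BH2013}
Bressan, A., Han, K., 2013. Existence of optima and equilibria for traffic flow on networks. Networks and Heterogeneous Media 8, 627--648.

\bibitem[Bressan and Huang(2019)]{BHu2019}
Bressan, A., Huang, Y., 2019. Globally optimal departure rates for several groups of drivers. arXiv:1901.05576.

\bibitem[Carlier(2003)]{Carlier2003}
Carlier, G., 2003. On a class of multidimensional optimal transportation problems. Journal of Convex Analysis 10, 517--529.

\bibitem[Chu(1995)]{Chu1995}
Chu, X., 1995. Endogenous trip scheduling: the Henderson approach reformulated and compared with the Vickrey approach. Journal of Urban Economics 37, 324--343.

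\bibitem[Como et~al.(2016)]{Como2016}
Como, G., Lovisari, E., Savla, K., 2016. Convexity and robustness of dynamic traffic assignment and freeway network control. Transportation Research Part B 91, 446--465.

\bibitem[Daganzo(2005)]{Daganzo2005}
Daganzo, C.F., 2005. A variational formulation of kinematic waves: basic theory and complex boundary conditions. Transportation Research Part B 39, 187--196.

\bibitem[Fleischer and Skutella(2007)]{FS2007}
Fleischer, L., Skutella, M., 2007. Quickest flows over time. SIAM Journal on Computing 36, 1600--1630.

\bibitem[Ford and Fulkerson(1958)]{FF1958}
Ford, L.R., Fulkerson, D.R., 1958. Constructing maximal dynamic flows from static flows. Operations Research 6, 419--433.

\bibitem[Frascaria and Olver(2022)]{FO2022}
Frascaria, D., Olver, N., 2022. Algorithms for flows over time with scheduling costs. Mathematical Programming 192, 177--206. arXiv:1912.00082.

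\bibitem[Fu et~al.(2022)]{Fu2022}
Fu, H., Akamatsu, T., Satsukawa, K., Wada, K., 2022. Dynamic traffic assignment in a corridor network: optimum versus equilibrium. Transportation Research Part B 161, 218--246.

\bibitem[Henderson(1974)]{Henderson1974}
Henderson, J.V., 1974. Road congestion: a reconsideration of pricing theory. Journal of Urban Economics 1, 346--365.

\bibitem[Hoppe and Tardos(2000)]{HT2000}
Hoppe, B., Tardos, \'E., 2000. The quickest transshipment problem. Mathematics of Operations Research 25, 36--62.

\bibitem[Ioffe and Levin(1972)]{IL1972}
Ioffe, A.D., Levin, V.L., 1972. Subdifferentials of convex functions. Transactions of the Moscow Mathematical Society 26, 1--72.

\bibitem[Newell(1988)]{Newell1988}
Newell, G.F., 1988. Traffic flow for the morning commute. Transportation Science 22, 47--58.

\bibitem[Rockafellar(1970)]{Rock1970}
Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

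\bibitem[Sakai et~al.(2022)]{Sakai2022}
Sakai, T., Satsukawa, K., Akamatsu, T., 2022. Non-existence of queues for system optimal departure patterns in tree networks. arXiv:2205.06015.

\bibitem[Sakai et~al.(2025)]{Sakai2025}
Sakai, T., Akamatsu, T., Satsukawa, K., 2025. Queue replacement approach to dynamic user equilibrium assignment with route and departure time choice. arXiv:2508.07159.

\bibitem[Sakai et~al.(2026)]{Sakai2026}
Sakai, T., Akamatsu, T., Satsukawa, K., 2026. Toll and no-toll equilibrium in corridor problems with heterogeneous preferred arrival times and endogenous residential location. arXiv:2612.07158.

\bibitem[Shen and Zhang(2014)]{SZ2014}
Shen, W., Zhang, H.M., 2014. System optimal dynamic traffic assignment: properties and solution procedures in the case of a many-to-one network. Transportation Research Part B 65, 1--17.

\bibitem[Topkis(1978)]{Topkis1978}
Topkis, D.M., 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305--321.

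\bibitem[Vickrey(1969)]{Vickrey1969}
Vickrey, W.S., 1969. Congestion theory and transport investment. American Economic Review 59, 251--260.

\bibitem[Zheng et~al.(2015)]{Zheng2015}
Zheng, H., Chiu, Y.-C., Mirchandani, P.B., 2015. On the system optimum dynamic traffic assignment and earliest arrival flow problems. Transportation Science 49, 13--27.

\bibitem[Ziliaskopoulos(2000)]{Zilia2000}
Ziliaskopoulos, A.K., 2000. A linear programming model for the single destination system optimum dynamic traffic assignment problem. Transportation Science 34, 37--49.

\end{thebibliography}

\end{document}
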